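\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\sgn}{sgn}

\newtheoremstyle{defi}{}{}{\slshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{defi}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remarks}
\newtheorem*{rmk1}{Remark}

\title{Singular Slow Feature Analysis with Dependent Sources and a Sharp
Criterion for Discreteness of the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalue problem $-\operatorname{div}(pK\nabla f)=\lambda pf$ with
natural boundary conditions need not have a discrete spectrum if its domain is
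unbounded or its coefficients degenerate. In one dimension, Richthofer and
Wiskott showed that the spectrum is discrete if the logarithmic derivative of
the density, taken in arc length, diverges at the singular endpoints.

We extend this criterion to every dimension $n$ and turn it into an
equivalence. Let $e^{-V}$ be the density on a convex domain in a complete
manifold with Ricci curvature bounded below. If
$\nabla^2V+\beta\,dV\otimes dV$ is bounded below for some $\beta\ge0$ with
$(n-1)\beta<1$, then the spectrum is discrete if and only if the slope of $V$
tends to infinity. No upper bound on any derivative of $V$ is required. The
threshold is sharp: in every dimension $n\ge2$ the criterion fails at
$(n-1)\beta=1$. We further determine every eigenvalue, up to factors depending
only on $n$ and $\beta$ and an additive curvature term, from packings of the
sets on which the slope is small.

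The motivation is Slow Feature Analysis (SFA), whose optimal features solve
this problem. The results cover open-space scenarios in which the sources are
statistically dependent.
\end{abstract}

\section{Introduction}\label{sec:intro}
Slow Feature Analysis (SFA) looks for functions of an input signal whose
values change slowly in time \cite{WS}. Its theory identifies the optimal
features with eigenfunctions of a differential operator \cite{SZW}, and much
of that theory presupposes a discrete spectrum. On an unbounded state space
this has to be proved.

Richthofer and Wiskott \cite{RW} treat statistically independent sources, for
which the problem splits into Sturm-Liouville problems with zero potential.
For a source with density $p$ and mean squared velocity $K$, their Theorem~5
gives a discrete spectrum if
\begin{equation}\label{RWcrit}
\Big\lvert\big(\sqrt K\,\big)'+\sqrt K\;\frac{p'}{p}\Big\rvert
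\quad\longrightarrow\quad\infty
\end{equation}
at every singular endpoint. They leave singular problems with dependent
sources to future research. Such problems do not split into one-dimensional
ones, and they are the subject of this work. The left hand side of
\eqref{RWcrit} is the length of a gradient $\nabla V$, and we prove
\[
\text{the spectrum is discrete}\quad\Longleftrightarrow\quad
\abs{\nabla V}\to\infty
\]
under a one-sided curvature condition. On the line, that condition follows
from \eqref{RWcrit}. In higher dimensions it contains a constant whose optimal
range we determine.

After fixing the setting, we review earlier criteria and introduce the
condition in Section~\ref{sec:singular}. Section~\ref{sec:local} supplies the
local estimates, the central one being Lemma~\ref{lem:steep}. The criterion is
Theorem~\ref{thm:discrete} in Section~\ref{sec:discrete}, and
Section~\ref{sec:size} refines it to a two-sided estimate of each eigenvalue.
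Section~\ref{sec:sharp} shows that the condition is sharp.

\subsection{Recapitulation of SFA}
Let the state $s\in\R^n$ have probability density $p$, and let
$K(s)=\langle\dot s\dot s^T\rangle_{\dot s|s}$ be positive definite. The $i$th
slow feature minimizes the \textsl{delta value}
$\int\nabla f^TK\,\nabla f\;p\,ds$ among all $f$ that have zero mean and unit
variance and are uncorrelated with the earlier features.

We regard $K^{-1}$ as a Riemannian metric. With respect to its volume, the
distribution of $s$ has the density $e^{-V}=p\sqrt{\det K}$, and the delta
value is the mean of $\abs{\nabla f}^2$. Table~\ref{table} shows how
\eqref{RWcrit} reads in these terms.

\begin{table}[h]
\centering
\begin{tabular}{r|ccc}
\textbf{setting}&\textbf{metric}&\textbf{density}&\textbf{slope}\\\hline
\textbf{one source}&$ds^2/K$&$p\sqrt K$&$\abs{(\sqrt K)'+\sqrt K\,p'/p}$\\
\textbf{$n$ sources}&$K^{-1}$&$e^{-V}=p\sqrt{\det K}$&$\abs{\nabla V}$
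\end{tabular}
\caption{The SFA coefficients in Riemannian terms.\label{table}}
\end{table}

\subsection{The Eigenvalue Problem on a Manifold}
Let $M$ be a complete connected smooth Riemannian manifold of dimension $n$
with distance $d$ and open balls $B(x,r)$. For $n=1$ we take $M=\R$. The state
space is a non-empty open set $\Omega\subset M$ which is \textsl{convex},
i.e.\ it contains every minimizing geodesic between two of its points. The case
$\Omega=M$ is included. Let $V\in C^\infty(\Omega)$ be bounded below on bounded
sets, and let $\mu=e^{-V}\mathrm{vol}$ on $\Omega$. The density may vanish at
$\partial\Omega$, and $\mu$ need not be finite.

\begin{definition}[SFA eigenvalue problem]
Let $\norm\cdot$ be the norm of $L^2(\mu)$, and let $H^1$ consist of all
$f\in L^2(\mu)$ with a weak gradient on $\Omega$ such that
\[
\En(f)\quad:=\quad\int_\Omega\abs{\nabla f}^2\,d\mu\quad<\quad\infty .
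\]
The spectrum of the problem is that of the self-adjoint operator
$-\Delta+\nabla V\cdot\nabla$ associated with the closed form $\En$ on $H^1$.
Its min-max values are
\[
\lambda_i\quad:=\quad\inf_{\substack{F\subset H^1\\ \dim F=i+1}}\;
\max_{f\in F\setminus\{0\}}\;\frac{\En(f)}{\norm f^2},\qquad i=0,1,2,\dots
\]
\end{definition}

This realizes the natural (Neumann) boundary condition. The spectrum is
discrete if and only if $\lambda_i\to\infty$. If so, and if $\mu$ is a
probability measure, the slow features exist, form an orthonormal basis together
with the constant, and have the delta values $\lambda_1,\lambda_2,\dots$
We use two consequences of the definition.
\begin{itemize}
\item[(M1)] If $i+1$ non-zero functions vanish outside pairwise disjoint sets
and each satisfies $\En(f)\le\Lambda\norm f^2$, then $\lambda_i\le\Lambda$.
\item[(M2)] If $\En(f)\ge\Lambda\norm f^2$ on a subspace of $H^1$ of
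codimension at most $i$, then $\lambda_i\ge\Lambda$.
\end{itemize}

At the boundary, the length of the gradient has to be replaced by the
descending slope from the theory of gradient flows \cite{AGS}.

\begin{definition}[slope]
Extend $V$ to a lower semicontinuous function on $M$ by
$V(x)=\liminf_{\Omega\ni y\to x}V(y)$ on $\partial\Omega$ and $V=\infty$ outside
$\overline\Omega$. Set
\[
G(x)\quad:=\quad\limsup_{y\to x}\;\frac{(V(x)-V(y))_+}{d(x,y)}
\]
if $V(x)<\infty$, and $G(x):=\infty$ otherwise. We write $G\to\infty$ if the
set $\{G\le m\}$ is bounded for every $m>0$.
\end{definition}

On $\Omega$ one simply has $G=\abs{\nabla V}$.

\section{SFA with Dependent Sources in the Singular Case}\label{sec:singular}
For one source, discreteness is completely understood. By Kac and Krein
\cite{KK}, it holds for a probability density $p$ if and only if
\begin{equation}\label{KK}
\lim_{x\to c}\;\int_{x_0}^x\frac{ds}{Kp}\;\int_x^cp\,ds\quad=\quad0
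\end{equation}
at both endpoints $c$. In \cite{RW}, condition \eqref{RWcrit} is derived by
L'H\^opital's rule from an equivalent integral test, which Remling obtained from
the work of Romanov and Woracek \cite{RoWo}.

Theorem~5 and Corollary~4 of \cite{RW} also state that \eqref{RWcrit} is
necessary at an infinite endpoint, for instance if $K=1$ and $p,p'$ have
limits. This needs a further hypothesis, because L'H\^opital's rule cannot be
reversed. Consider
\begin{equation}\label{wiggle}
K=1,\qquad p(s)\;\propto\;\exp\big(-s^2-\sin(s^2)\big).
\end{equation}
This density is within constant factors of a Gaussian. Hence so are the
$\lambda_i$, and the spectrum is discrete. Yet $p'/p=-2s(1+\cos(s^2))$ has
arbitrarily large zeros.

In higher dimensions, the general characterizations of discreteness involve
capacities of arbitrary sets \cite{Ma} or families of functional inequalities
\cite{Wa}, and cannot be read off the coefficients. The classical explicit
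sufficient condition on $\R^n$ is
$\theta\abs{\nabla V}^2-\Delta V\to\infty$ for some $\theta\in(0,1)$. Helffer
and Nier \cite{HN} obtain finer criteria for special potentials such as
polynomials, and Li \cite{Li} does so under upper bounds on the positive
eigenvalues of $\nabla^2V$ and on higher derivatives. The closest results that
need no upper bounds assume convexity. Klartag and Putterman
\cite[Appendix~A]{KP} prove discreteness for convex $V$ on $\R^n$ with
$V(x)/\abs x\to\infty$. On manifolds, a positive lower bound on
$\Ric+\nabla^2V$ suffices, see \cite{CZ}.

Our hypothesis permits non-convex $V$, many modes and heavy tails. For
$\beta,\kappa\ge0$ and a unit vector $\xi$ at a point of $\Omega$, consider the
inequality
\begin{equation}\label{H}
\nabla^2V(\xi,\xi)\quad\ge\quad-\kappa\;-\;\beta\,dV(\xi)^2 .
\end{equation}

\begin{definition}[admissible problems]\label{def:adm}
Let $\Ric\ge-(n-1)\kappa$ on $M$. The problem is \emph{uniformly
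$\beta$-admissible} with constant $\kappa$ if \eqref{H} holds for all unit
vectors. It is \emph{$\beta$-admissible} if the following weaker conditions
hold.
\begin{itemize}
\item[(A1)] On every bounded subset of $\Omega$, \eqref{H} holds for all unit
vectors with some constant in place of $\kappa$.
\item[(A2)] For every $R>0$ there is a bounded set outside of which \eqref{H}
holds for all unit vectors with $\abs{dV(\xi)}\le R$.
\end{itemize}
\end{definition}

\begin{rmk}
(A1) is automatic if $\Omega=M$ or if $V$ is smooth up to the boundary. For
$n=1$, (A2) is void as soon as $\abs{V'}\to\infty$.

For $\beta=0$, \eqref{H} bounds the Hessian from below. For $\kappa=0<\beta$ it
says that $e^{\beta V}$ is convex. Uniform admissibility implies a
curvature-dimension condition with effective dimension $N=n-1/\beta$, and
$0<\beta<1/(n-1)$ corresponds to the range $N<1$ studied in \cite{Kl,Mi}.
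\end{rmk}

\section{Local Estimates}\label{sec:local}
Throughout this section $\Ric\ge-(n-1)\kappa$. From now on $c$ and $C$ denote
positive constants that depend only on $n$ and $\beta$ and may change from line
to line.

We use polar coordinates about a point $z\in\Omega$. For a unit vector $\xi$
at $z$, let $\ell$ be the supremum of the times up to which the ray
$\exp_z(t\xi)$ is minimizing and stays in $\Omega$, and write
$v(t)=V(\exp_z(t\xi))$. By convexity, the rays with $0<t<\ell$ cover $\Omega$ up
to a null set, and $d\mu=a(t)\,dt\,d\xi$ with a density $a$ depending on $\xi$.
Bishop's comparison theorem \cite{Cha} gives
\begin{equation}\label{polar}
\frac{a'(t)}{a(t)}\quad\le\quad(n-1)\Big(\frac1t+\sqrt\kappa\Big)-v'(t),
\qquad0<t<\ell .
\end{equation}
We set $a=0$ for $t\ge\ell$. We also use a consequence of the Bishop-Gromov
inequality. If some points have mutual distances at least $r$ and
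$\kappa r^2\le1$, then the balls of radius $Lr$ about them have an overlap
bounded in terms of $n$ and $L$.

\begin{lem}[propagation of slopes]\label{lem:ode}
Let $v\in C^2[t_0,t_1]$ satisfy $v''\ge-\kappa-\beta v'^2$ wherever
$\abs{v'}\le R$. Let $w\in C^1[t_0,t_1]$ satisfy $\abs w\le R$ and
$w'<-\kappa-\beta w^2$. If $v'(t_0)\ge w(t_0)$, then $v'\ge w$ on $[t_0,t_1]$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
The function $v'-w$ has a strictly positive derivative at each of its zeros, so
it cannot pass from non-negative to negative values.
\end{proof}

A single point of moderate slope already carries a slow function. The test
function below is of the exponential type used by Cheng \cite{Che} and Brooks
\cite{Br}.

\begin{lem}[a point of small slope carries a slow function]\label{lem:flat}
Let $m>0$, $m^2\ge\kappa$ and $G(x)\le m$. Assume \eqref{H} for all unit vectors
over $\Omega\cap B(x,\frac1{2m})$ with $\abs{dV(\xi)}\le3m$. Then there is a
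non-zero $f\in H^1$ that vanishes outside $B(x,\frac1{2m})$ and satisfies
$\En(f)\le Cm^2\norm f^2$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Put $r=1/((4+9\beta)m)$. Choose $\delta\in(0,r/3)$ such that
$V\ge V(x)-\frac32m\,d(x,\cdot)$ on $B(x,2\delta)$. Then choose $z\in\Omega$
with $d(x,z)<\delta/6$ and $V(z)\le V(x)+m\delta/4$. We have
$B(z,r)\subset B(x,\frac1{2m})$, and $V\ge V(z)-2m\delta$ at distance $\delta$
from $z$.

On every ray from $z$ with $\ell>\delta$, the Mean Value Theorem thus gives a
$t_0<\delta$ with $v'(t_0)\ge-2m$. Lemma~\ref{lem:ode} with $R=3m$ and
$w(t)=-2m-(4+9\beta)m^2(t-t_0)$ shows that $v'\ge-3m$ for
$t_0\le t<\min\{r,\ell\}$. Set
\[
b=3m+(n-1)\Big(\frac3r+m\Big),\qquad\varphi(t)=e^{-b(t-r/3)_+/2}.
\]
By \eqref{polar}, $\varphi^2a$ is non-increasing on $[r/3,r]$ for every ray, so
\[
\int_{2r/3}^r\varphi^2a\,dt\quad\le\quad\int_{r/3}^{2r/3}\varphi^2a\,dt .
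\]
Let $f=\varphi(t)\min\{1,(3-3t/r)_+\}$ with $t=d(z,\cdot)$. Then
$\abs{\nabla f}\le\frac b2f+\frac3r\varphi\,\mathbf 1_{\{2r/3<t<r\}}$ almost
everywhere, and $f=\varphi$ for $t\le2r/3$. Integration over the rays yields
$\norm{\nabla f}\le(\frac b2+\frac3r)\norm f\le Cm\norm f$.
\end{proof}

In the opposite direction, we show that a slow function cannot live where the
slope is large. The usual argument integrates by parts against $\nabla V$ and
produces the term $\Delta V$, on which we have no upper bound. We integrate by
parts along rays instead, and remove balls from the support of the function one
at a time, in the order of decreasing density at their centers. The terms
created by the cutoffs then cancel in a telescoping sum.

\begin{lem}[slow functions concentrate near points of small slope]\label{lem:steep}
Let $(n-1)\beta<1$. There are constants $A,C_0\ge1$, depending only on $n$ and
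$\beta$, with the following property. Let $m>0$ and $m^2\ge C_0\kappa$. Let
$S\subset M$ be a set outside of which $G>m$ and \eqref{H} holds for all unit
vectors with $\abs{dV(\xi)}\le m$. Then every $f\in H^1$ satisfies
\begin{equation}\label{steep}
\norm f^2\quad\le\quad\frac C{m^2}\,\En(f)\;+\;C\int_Zf^2\,d\mu,
\qquad Z:=\Big\{d(\cdot,S)<\frac{A+1}m\Big\}.
\end{equation}
\end{lem}

\begin{rmk1}
For empty $S$ we read $d(\cdot,S)=\infty$. The penalized minimization in Step~2
below is the device behind Ekeland's principle \cite{Ek}, and the passage from
\eqref{L1} to \eqref{L2} is Cheeger's \cite{Cg}.
\end{rmk1}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Choose $\beta_1>\beta$ and $q\in(0,1)$ with $(n-1)\beta_1<q^2$. Then choose
$A\ge1$ so large that
\begin{equation}\label{theta}
2\theta\quad:=\quad\frac q{1+\beta_1A}-\frac{n-1}{qA}\quad>\quad0 .
\end{equation}
Choose $C_0$ such that $m>0$ and $m^2\ge C_0\kappa$ imply
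\begin{equation}\label{C0}
(n-1)\sqrt\kappa\le\theta m,\qquad
\kappa<(\beta_1-\beta)\Big(\frac{qm}{1+\beta_1A}\Big)^2 .
\end{equation}
Put $\rho=A/m$ and $\varepsilon=(1-q)\rho/3$. Let $E$ be a bounded measurable
subset of $\Omega\cap\{d(\cdot,S)>\rho\}$. We claim that
\begin{equation}\label{L1}
\theta m\int u\,d\mu\quad\le\quad\int\abs{\nabla u}\,d\mu
\end{equation}
for every weakly differentiable $u\ge0$ with $u,\abs{\nabla u}\in L^1(\mu)$ that
vanishes outside $E$. No condition is imposed at $\partial\Omega$.

\textsl{Step 1, choice of the balls.}
Cover the compact set $\overline\Omega\cap\{d(\cdot,E)\le\rho\}$ by finitely
many open balls of radius $\varepsilon/2$ with centers in that set. In each of
them pick a point of $\Omega$ at which $V$ exceeds its infimum over the ball by
at most $m\varepsilon$. Number these points so that
\[
V(z_1)\le V(z_2)\le\dots\le V(z_J).
\]
Set $r_j=d(z_j,\cdot)$ and $\chi_j=\min\{1,(\rho-r_j)_+/\varepsilon\}$, and
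define
\[
u_0=u,\qquad u_j=(1-\chi_j)\,u_{j-1}.
\]
Every point of $E$ is within distance $\varepsilon<\rho-\varepsilon$ of some
$z_j$. Hence $u_J=0$ and $u=\sum_j\chi_ju_{j-1}$. The $j$th summand vanishes
outside
\[
Y_j\quad:=\quad\{y\in E:\ \chi_j(y)>0,\ \chi_i(y)<1\text{ for all }i<j\}.
\]

\textsl{Step 2, the center $z_j$ lies far below $Y_j$.}
Let $y\in Y_j$, put $s=\rho-2\varepsilon$, and let $y'\in\Omega$ with
$d(y,y')\le s$. The lower semicontinuous function $V+m\,d(y',\cdot)$ attains a
finite minimum over the compact set $\{d(y,\cdot)\le s\}$, say at $x$. If
$d(y,x)<s$, minimality would give $G(x)\le m$, which is impossible since
$x\notin S$. So $d(y,x)=s$, and comparison with $y'$ gives
\[
V(x)\quad\le\quad V(y')-m\big(s-d(y,y')\big).
\]
The point $x$ lies in one of the covering balls. The point $z_i$ picked in that
ball satisfies $V(z_i)\le V(x)+m\varepsilon$ and $r_i(y)\le\rho-\varepsilon$.
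Thus $\chi_i(y)=1$, which forces $i\ge j$. As $s-\varepsilon=q\rho$, we obtain
\[
V(z_j)\quad\le\quad V(z_i)\quad\le\quad V(y')-m\big(q\rho-d(y,y')\big).
\]
We use this with $y'=y$ and, in case $r_j(y)\le s$, also with $y'=z_j$. Since
$s>q\rho$, the outcome in either case is
\begin{equation}\label{drop}
V(y)-V(z_j)\ge qm\rho,\qquad q\rho\le r_j(y)<\rho\qquad\text{for all }y\in Y_j .
\end{equation}

\textsl{Step 3, integration along the rays from $z_j$.}
Consider a ray from $z_j$ that reaches $y\in Y_j$ at time $t_1=r_j(y)<\ell$. Up
to that time it avoids $S$. By \eqref{drop} there is a $t_0\in(0,t_1)$ with
$v'(t_0)\ge qm$. On $[t_0,t_1]$ the function
\[
w(t)=\frac{qm}{1+\beta_1qm(t-t_0)}
\quad\text{satisfies}\quad
w'=-\beta_1w^2,\quad\frac{qm}{1+\beta_1A}\le w\le m .
\]
By \eqref{C0}, Lemma~\ref{lem:ode} applies with $R=m$ and gives
$v'(t_1)\ge qm/(1+\beta_1A)$. Together with \eqref{polar}, \eqref{theta},
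\eqref{C0} and $t_1\ge q\rho$, this shows that $a'/a\le-\theta m$ at $y$.

The function $\phi=\chi_ju_{j-1}\ge0$ vanishes outside $Y_j$, in particular near
$z_j$. It is locally absolutely continuous on almost every ray. On such a ray,
for $T<\ell$,
\[
0\quad\le\quad\phi(T)a(T)\quad=\quad\int_0^T(\phi'a+\phi a')\,dt
\quad\le\quad\int_0^T(\phi'-\theta m\,\phi)\,a\,dt .
\]
Let $T\to\ell$ and integrate over the rays. The radial derivative of $\chi_j$ is
$-\abs{\nabla\chi_j}$, so
\begin{equation}\label{onestep}
\theta m\int\chi_ju_{j-1}\,d\mu\quad\le\quad
\int\big(\chi_j\abs{\nabla u_{j-1}}-u_{j-1}\abs{\nabla\chi_j}\big)\,d\mu .
\end{equation}

\textsl{Step 4, summation.}
The product rule gives
$\abs{\nabla u_j}\le(1-\chi_j)\abs{\nabla u_{j-1}}+u_{j-1}\abs{\nabla\chi_j}$.
Hence the integrand on the right of \eqref{onestep} is at most
$\abs{\nabla u_{j-1}}-\abs{\nabla u_j}$. Summing over $j$ proves \eqref{L1}.

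For $u=f^2$, \eqref{L1} and the Cauchy-Schwarz inequality give
\begin{equation}\label{L2}
\theta^2m^2\norm f^2\quad\le\quad4\,\En(f)
\end{equation}
for all $f\in H^1$ of bounded support that vanish on $\{d(\cdot,S)\le\rho\}$.
Multiplication by $1$-Lipschitz cutoffs and passage to the limit remove the
restriction to bounded support. Finally, for arbitrary $f\in H^1$, apply
\eqref{L2} to $\eta f$ with $\eta=\min\{1,m(d(\cdot,S)-\rho)_+\}$. Since
$\eta=1$ outside $Z$ and $\abs{\nabla\eta}\le m\mathbf 1_Z$ almost everywhere,
\[
\norm f^2\quad\le\quad\int_Zf^2\,d\mu+
\frac8{\theta^2m^2}\Big(\En(f)+m^2\int_Zf^2\,d\mu\Big).\qedhere
\]
\end{proof}

It remains to control the integral over $Z$. This requires a Poincar\'e
inequality on balls, on which the density may vary by arbitrarily large factors.
We obtain it by the localization method of Payne and Weinberger \cite{PW}, in
the Riemannian form due to Klartag.

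\begin{thm}[needle decomposition]\label{thm:needle}
(from \cite{Kl}, Theorem~1.2)

Let $n\ge2$, $\kappa_0\in\R$ and $N\in(-\infty,1)\cup\{\infty\}$. Assume that
\[
\Ric+\nabla^2V-\frac{dV\otimes dV}{N-n}\quad\ge\quad\kappa_0\qquad\text{on }\Omega .
\]
Let $F\in L^1(\mu)$ have bounded support and $\int F\,d\mu=0$. Then $\mu$ has a
disintegration $\mu=\int\mu_{\mathcal I}\,d\nu(\mathcal I)$ such that, for almost
every $\mathcal I$, one has $\int F\,d\mu_{\mathcal I}=0$ and $\mu_{\mathcal I}$
is either supported on one point or a \emph{needle}. A needle is the image, under
a minimizing unit speed geodesic, of a measure $e^{-\Psi}dt$ on an open interval,
where $\Psi$ is smooth and $\Psi''\ge\kappa_0+\Psi'^2/(N-1)$. For $N=\infty$
both fractions are read as zero.
\end{thm}

\begin{lem}[Poincar\'e inequality on small balls]\label{lem:poincare}
Let the problem be uniformly $\beta$-admissible with constant $\kappa$, and let
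$(n-1)\beta<1$. There is a $c_1\in(0,1]$, depending only on $n$ and $\beta$, such
that for $x\in M$, $\kappa r^2\le c_1$ and $f\in H^1$ with
$\int_{B(x,r)}f\,d\mu=0$,
\[
\int_{B(x,r)}f^2\,d\mu\quad\le\quad4e\,r^2\int_{B(x,2r)}\abs{\nabla f}^2\,d\mu .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Put $\beta'=\beta/(1-(n-1)\beta)$, $\sigma=1/(2+8\beta')$ and $c_1=\sigma/(2n)$.
First let $h=e^{-\Psi}$ have finite mass $H$ on an interval $I$ of length at most
$2r$, where
\begin{equation}\label{needle}
\Psi''\quad\ge\quad-n\kappa-\beta'\Psi'^2 .
\end{equation}
Let $t_1<t<t_2$ be in $I$. If $\Psi'(t)\ge0$, apply Lemma~\ref{lem:ode} with the
constants $n\kappa$, $\beta'$ and with $w(\tau)=-\sigma(\tau-t)/r^2$. It gives
$\Psi(t_2)\ge\Psi(t)-2\sigma\ge\Psi(t)-1$. If $\Psi'(t)\le0$, the same bound holds
at $t_1$ by symmetry. Thus $\min\{h(t_1),h(t_2)\}\le e\,h(t)$, and so
$h(t_1)h(t_2)\le e\,h(t)\,(h(t_1)+h(t_2))$. For smooth $g\in L^2(h\,dt)$ it follows
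that
\begin{align}
\min_{b\in\R}\int_I(g-b)^2h\,dt
&\;=\;\frac1H\iint_{t_1<t_2}\big(g(t_2)-g(t_1)\big)^2h(t_1)h(t_2)\,dt_1dt_2\notag\\
&\;\le\;\frac{2r}H\int_Ig'(t)^2\iint_{t_1<t<t_2}h(t_1)h(t_2)\,dt_1dt_2\,dt\notag\\
&\;\le\;4e\,r^2\int_Ig'^2h\,dt.\label{oneD}
\end{align}

Now write $B=B(x,r)$. Smooth functions on $\Omega$ are dense in $H^1$ by the
Meyers-Serrin argument, so we may take $f$ smooth. For $n\ge2$ apply
Theorem~\ref{thm:needle} to $F=f\mathbf 1_B$, with $\kappa_0=-n\kappa$ and
$N=n-1/\beta$, or $N=\infty$ if $\beta=0$. The needles satisfy \eqref{needle}.
For $n=1$, $\mu$ itself is such a needle.

Point masses contribute nothing to $\int F^2d\mu$, because
$\int F\,d\mu_{\mathcal I}=0$. For a needle along $\gamma$, let $O=\gamma^{-1}(B)$
and let $I$ be the convex hull of $O$. As $\gamma$ is minimizing, $I$ has length at
most $2r$ and $\gamma(I)\subset B(x,2r)$. The function $g=f\circ\gamma$ has zero
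mean on $O$, whence
\[
\int_Og^2h\,dt\quad=\quad\min_b\int_O(g-b)^2h\,dt
\quad\le\quad\min_b\int_I(g-b)^2h\,dt .
\]
These integrals are finite for almost every needle. Apply \eqref{oneD} and
integrate over the needles.
\end{proof}

\section{Discreteness of the Spectrum}\label{sec:discrete}

\begin{thm}[criterion for a discrete spectrum in every dimension]\label{thm:discrete}
Let the problem be $\beta$-admissible with $(n-1)\beta<1$. Then its spectrum is
discrete if and only if
\begin{equation}\label{crit}
G\quad\longrightarrow\quad\infty .
\end{equation}
The necessity of \eqref{crit} holds for $\beta$-admissible problems with any
$\beta\ge0$.
\end{thm}

\begin{rmk}
For $n=1$ there is no restriction on $\beta$. On the line, or on a half line with
$V$ smooth up to the endpoint, \eqref{RWcrit} itself implies admissibility. So the
theorem recovers the sufficient criterion of \cite{RW} for smooth coefficients
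with no added hypothesis.\footnote{At a singular endpoint at finite distance,
\eqref{RWcrit} makes the density monotone in arc length, and \eqref{KK} holds for
this reason alone. If the density decreases towards $c$, the product in \eqref{KK}
is at most $\abs{x-x_0}\abs{c-x}$. If it increases, the first factor is bounded.}
It also supplies a hypothesis under which that criterion is necessary.

No bound on the sectional curvature or the injectivity radius is assumed. The
slope need not diverge at boundary points at finite distance.
\end{rmk}

On $\R^n$ the criterion takes the form of Corollary~4 in \cite{RW}, with no
condition on the derivatives of $K$.

\begin{corr}[simple criterion for dependent sources]\label{cor:simple}
Let $p$ be a smooth positive density on $\R^n$. Let $K$ be measurable, with
eigenvalues between two positive constants. Assume that $\nabla^2\log p$ is bounded
above, or that $p^{-\beta}$ is convex for some $\beta>0$ with $(n-1)\beta<1$. Then
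the SFA problem has a discrete spectrum if and only if
\[
\lim_{\abs s\to\infty}\;\frac{\abs{\nabla p(s)}}{p(s)}\quad=\quad\infty .
\]
\end{corr}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Replacing $K$ by the identity changes the $\lambda_i$ by uniformly bounded factors.
With $V=-\log p$ we have
$\nabla^2p^{-\beta}=\beta p^{-\beta}(\nabla^2V+\beta\,dV\otimes dV)$. So either
assumption gives uniform admissibility, and Theorem~\ref{thm:discrete} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
\textsl{Necessity.}
Suppose that $\{G\le m\}$ is unbounded. Enlarging $m$, we may assume
$m^2\ge\kappa$. By (A2) with $R=3m$, Lemma~\ref{lem:flat} applies at all
sufficiently distant points of this set. Infinitely many of them have mutual
distances at least $1/m$. By (M1), $\lambda_i\le Cm^2$ for all $i$, so the spectrum
is not discrete.

\textsl{Sufficiency.}
Let $m\ge1$ with $m^2\ge C_0\kappa$. By \eqref{crit} and (A2),
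Lemma~\ref{lem:steep} applies with a bounded set $S$. Then $Z$ is bounded as well.
Let $\kappa'\ge\kappa$ be a constant for (A1) on the $1$-neighborhood of $Z$. Choose
$r\le1/m$ so small that $\kappa'r^2\le c_1$ and all balls $B(x,r)$ with $x\in Z$ are
convex. This is possible because the convexity radius has a positive lower bound on
compact sets.

Let $x_1,\dots,x_P$ be a maximal family in $Z\cap\Omega$ with mutual distances at
least $r$. The balls $B_k=B(x_k,r)$ cover $Z\cap\Omega$ with overlap at most $C$.
Each $\Omega\cap B_k$ is convex and carries a uniformly $\beta$-admissible problem
with constant $\kappa'$. Apply Lemma~\ref{lem:poincare} to these problems. If
$\int_{B_k}f\,d\mu=0$ for all $k$, then
\[
\int_Zf^2\,d\mu\quad\le\quad4e\,r^2\sum_k\int_{B_k}\abs{\nabla f}^2\,d\mu
\quad\le\quad\frac C{m^2}\,\En(f).
\]
By \eqref{steep} and (M2), $\lambda_P\ge cm^2$. Since $m$ is arbitrarily large,
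$\lambda_i\to\infty$.
\end{proof}

\section{Size of the Delta Values}\label{sec:size}
Criterion \eqref{crit} asks whether the sets $\{G\le m\}$ are bounded. Their size
determines the individual eigenvalues. For $i\ge0$ define
\begin{multline*}
m_i\;:=\;\inf\big\{m>0:\ \{G\le m\}\text{ contains $i+1$ points}\\
\text{with mutual distances at least }1/m\big\}.
\end{multline*}
This number is finite, and the defining property persists when $m$ increases.

\begin{thm}[two-sided estimate of all eigenvalues]\label{thm:size}
Let the problem be uniformly $\beta$-admissible with constant $\kappa$, and let
$(n-1)\beta<1$. Whether or not the spectrum is discrete,
\[
c\,(m_i^2+\kappa)\quad\le\quad\lambda_i+\kappa\quad\le\quad C\,(m_i^2+\kappa)
\qquad\text{for all }i\ge0,
\]
where $c,C>0$ depend only on $n$ and $\beta$.
\end{thm}

\begin{rmk}
For constant $V$, $1/m_i$ is twice a packing radius of $\Omega$. The theorem then
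reduces to the estimates by packings and coverings that underlie the eigenvalue
bounds of Cheng, Gromov and Buser, see \cite{Che} and, for convex domains,
\cite{HKP}. Our proof follows the same pattern. Lemmas~\ref{lem:flat}
and~\ref{lem:steep} identify the set that has to be packed for a general density.

Packing numbers cannot be replaced by volumes. For $\alpha>1$ consider the convex
function $V(t,y)=t^\alpha/(1-y)^{\alpha-1}$ on $\Omega=(0,\infty)\times(0,1)$. For
large $m$, the set $\{G\le m\}$ consists of a triangle with height $1$ and base of
order $m^{1/\alpha}$, and of the segment $y=0$, $\alpha t^{\alpha-1}\le m$. Hence
$\lambda_i$ is of order $i^{2/\gamma}$ with
$\gamma=\max\{2+\frac1\alpha,\frac\alpha{\alpha-1}\}$. For $\alpha<(1+\sqrt5)/2$ the
growth is governed by the segment, which has no area.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $m>m_i$ and $m^2\ge\kappa$. Lemma~\ref{lem:flat} provides $i+1$ functions on
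disjoint balls, and (M1) gives $\lambda_i\le Cm^2$. Thus
$\lambda_i\le C\max\{m_i^2,\kappa\}$, which is the upper bound.

For the lower bound put $C_1=\max\{C_0,(A+2)^2/c_1\}$. If $m_i^2\le C_1\kappa$ there
is nothing to prove. Otherwise let $0<m<m_i$ with $m^2\ge C_1\kappa$, and apply
Lemma~\ref{lem:steep} with $S=\{G\le m\}$. A maximal family of points $x_k\in S$
with mutual distances at least $1/m$ has at most $i$ members. With $r=(A+2)/m$, the
balls $B(x_k,r)$ cover $Z$, and the balls $B(x_k,2r)$ have overlap at most $C$. If
$f$ has zero integral over each $B(x_k,r)$, Lemma~\ref{lem:poincare} gives
$\int_Zf^2d\mu\le Cm^{-2}\En(f)$. By \eqref{steep} and (M2), $\lambda_i\ge cm^2$.
Now let $m\to m_i$.
\end{proof}

\section{Sharpness of the Criterion}\label{sec:sharp}
For one source, a diverging slope always suffices. For two or more it does not,
and the failure begins exactly where Theorem~\ref{thm:discrete} stops.

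\begin{thm}[optimality of the hypothesis]\label{thm:sharp}
Let $\Omega=M=\R^n$ with the Euclidean metric.
\begin{enumerate}
\item For every $n\ge2$ there is a smooth probability density $p>0$ such that
$p^{-1/(n-1)}$ is convex and $\abs{\nabla p}/p\to\infty$, but $\lambda_i=0$ for all
$i$. So sufficiency fails at $(n-1)\beta=1$, even for uniformly admissible problems
with $\kappa=0$.
\item For every $n\ge1$ and every positive, non-decreasing, unbounded function
$\omega$ there is a smooth probability density $e^{-V}$ with
$\nabla^2V(x)\ge-\omega(\abs x)$ and discrete spectrum, such that the critical points
of $V$ form an unbounded set. So necessity fails if $\kappa$ is allowed to grow,
however slowly.
\end{enumerate}
\end{thm}

\begin{rmk1}
In Statement~1 not even the first slow feature exists, because the infimum $0$ of
the delta values is not attained. The construction uses thin ridges of $p$. Across a
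ridge, $p$ decays like $\abs y^{-(n-1)}$, so the mass of a cross section depends only
logarithmically on the height of the ridge. The height can therefore fall steeply
while the mass stays nearly constant.
\end{rmk1}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textsl{Proof of Statement 1.}
Write $x=(t,y)\in\R\times\R^{n-1}$. Let $\phi$ be smooth, even and convex with
$\phi'(t)=\sqrt{\log t}$ for $t\ge e$. Let $h$ be smooth and convex with $h(s)=0$ for
$s\le0$ and $h(s)=s-1$ for $s\ge2$, so that $(s-1)_+\le h(s)\le s_+$. Put
$U_0=e^{\phi(t)+\abs y^2}$, and for $j\ge2$ put
\begin{gather*}
b_j=e^{j^3},\qquad\delta_j=b_j^{-1/2},\qquad a_j=2^{-j}e^{\phi(b_j)},\\
s_j=\delta_j(t-b_j-2)+\sqrt{j^2\abs y^2+\delta_j^2},\qquad
U_j=a_j\,h(s_j/\delta_j)\,e^{s_j}.
\end{gather*}
Each $U_j$ is a non-decreasing convex function of the convex function $s_j$. On a
bounded set, $s_j<0$ for all large $j$. Hence $U=U_0+\sum_{j\ge2}U_j$ is smooth and
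convex. Let $p$ be the probability density proportional to $U^{-(n-1)}$, which exists
because $U\ge U_0$. Since $\phi'\ge2$ on $[b_2,\infty)$,
\begin{equation}\label{dom}
a_j\,\tau e^{\delta_j\tau}\;\le\;a_je^{2\tau}\;\le\;2^{-j}U_0
\qquad\text{whenever }\tau=t-b_j\ge0 .
\end{equation}

We first show that $\abs{\nabla U}/U\to\infty$. By continuity it suffices to consider
$t\ne0$ and $y\ne0$. There the vector field
$X=\sgn(t)\,\partial_t+\frac y{\abs y}\cdot\nabla_y$ has length $\sqrt2$, and
$XU_0/U_0=\phi'(\abs t)+2\abs y\to\infty$. For $j\ge2$ there are two cases.
\begin{itemize}
\item If $j\abs y>\delta_j$, then $Xs_j\ge j/\sqrt2-\delta_j\ge j/2$, so
$XU_j\ge\frac j2U_j$.
\item If $j\abs y\le\delta_j$, then $s_j<\delta_j(t-b_j)$, so $U_j\le2^{-j}U_0$ by
\eqref{dom}. Moreover $XU_j\ge0$, since $Xs_j\ge0$ for $t>0$ and $s_j<0$ for $t<0$.
\end{itemize}
Fix $j_0$, and let $\Sigma$ be the sum of those $U_j$ with $j>j_0$ that are in the
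first case at $x$. Each $U_j$ with $j\ge2$ grows at most exponentially. For large
$\abs x$ we therefore have $\sum_{2\le j\le j_0}U_j\le U_0$ and
$XU_0\ge\frac{j_0}2U_0$. Then $U\le3U_0+\Sigma$ and
\[
XU\quad\ge\quad\frac{j_0}2(U_0+\Sigma)\quad\ge\quad\frac{j_0}6\,U .
\]
As $j_0$ is arbitrary, $\abs{\nabla p}/p=(n-1)\abs{\nabla U}/U\to\infty$.

Next let $j$ be large, write $z=j\abs y$, and consider the cylinder
\[
Q_j\quad=\quad\{\,0\le t-b_j-3\le j,\ z\le1\,\}.
\]
On $Q_j$ we have $\delta_j+\max\{z,\delta_j\}\le s_j\le(j+2)\delta_j+z\le2$, so
\[
a_j\max\{z/\delta_j,1\}\quad\le\quad U_j\quad\le\quad e^2a_j\,(j+2+z/\delta_j).
\]
For $i>j$ we have $s_i\le-\frac12b_i^{1/2}+i+1<0$ on $Q_j$, so $U_i=0$. For
$2\le i<j$ we have $\tau=t-b_i\ge1/\delta_i$ and $s_i\le\delta_i\tau+1$, so
$U_i\le2e\,2^{-i}U_0$ by \eqref{dom}. Finally,
\[
U_0\quad\le\quad2^ja_j\exp\big((j+3)\sqrt{j^3+1}+1\big)
\quad\le\quad a_je^{j^3/4}\quad=\quad a_j\delta_j^{-1/2}.
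\]
Consequently the constant multiple $W=(\delta_jU/a_j)^{-(n-1)}$ of $p$ satisfies, on
$Q_j$,
\[
W\le\max\{z,\delta_j\}^{-(n-1)}\ \text{ everywhere},\qquad
W\ge c\,z^{-(n-1)}\ \text{ for }z\ge\delta_j^{1/2}.
\]
Let $f_j=\sin(\pi(t-b_j-3)/j)\,\min\{1,2-2z\}$ on $Q_j$ and $f_j=0$ elsewhere. Then
$\abs{\partial_tf_j}\le\pi/j$ and
$\abs{\nabla_yf_j}\le2j\,\mathbf 1_{\{z\ge1/2\}}$. Integrating in the variables
$(t,jy)$ and using $\log(1/\delta_j)=j^3/2$, we find
\[
\int f_j^2\,W\;\ge\;c\,j\int_{\delta_j^{1/2}}^{1/2}\frac{dz}z\;\ge\;c\,j^4,\qquad
\int\abs{\nabla f_j}^2\,W\;\le\;C\,j\,\Big(\frac{j^3}{j^2}+j^2\Big)\;\le\;C\,j^3 .
\]
So $\En(f_j)\le(C/j)\norm{f_j}^2$. The cylinders are disjoint, and (M1) gives
$\lambda_i=0$ for all $i$.

\textsl{Proof of Statement 2.}
Take a smooth $\psi$ with compact support in $(-1,1)$ and $\psi'(0)=-1$. Choose
$t_1\ge3$ and $t_{j+1}\ge t_j+3$ with $\omega(t_j-1)\ge j^2\max\abs{\psi''}$. Let
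$\Phi$ be smooth, even and convex with $\Phi'(t_j)=j$, and set
\[
V(t,y)\quad=\quad\Phi(t)+\abs y^2+\sum_{j\ge1}\psi\big(j(t-t_j)\big)+\text{const},
\]
omitting $y$ if $n=1$. The terms of the sum have disjoint supports. Hence
$\nabla^2V(x)\ge-\omega(\abs x)$ and $\nabla V(t_j,0)=0$ for all $j$. Without the sum,
the spectrum is discrete by Corollary~\ref{cor:simple}. The sum is bounded, so it
changes the $\lambda_i$ only by uniformly bounded factors.
\end{proof}

\section*{Summary}
We have studied singular SFA problems without assuming independent sources. Write the
distribution of the state as $e^{-V}$ times the volume of the metric $K^{-1}$, and
suppose that
\begin{itemize}
\item the state space is a convex domain in a complete $n$-manifold with Ricci
curvature bounded below,
\item the density $e^{-V}$ is smooth, and bounded on bounded sets, and
\item $\nabla^2V+\beta\,dV\otimes dV$ is bounded below for some $\beta\ge0$ with
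$(n-1)\beta<1$.
\end{itemize}
Then the spectrum is discrete exactly when the slope of $V$ tends to infinity
(Theorem~\ref{thm:discrete}), and each delta value can be estimated from both sides by
packing the sets of small slope (Theorem~\ref{thm:size}). For the criterion, the last
item may be weakened as in Definition~\ref{def:adm}, but the range of $\beta$ cannot be
enlarged (Theorem~\ref{thm:sharp}).

For a single source, the integral test \eqref{KK} remains the complete answer for
arbitrary coefficients. For several dependent sources we do not characterize
discreteness for arbitrary coefficients, and Theorem~\ref{thm:sharp} shows that
divergence of the slope cannot do so.

\end{document}
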